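# Speed and accuracy of a moving service facility in $L^p$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of the Weber problem can jump when the demand points move slightly. We ask how fast a facility must be to stay within a factor $1+\varepsilon$ of the optimal cost when any number of demand points move with unit speed and never all coincide. For a facility that remembers the past, or even knows the future, the answer in an infinite-dimensional $L^p$ space, as $\varepsilon\to0$, has order $\varepsilon^{-1/\min\{p,2\}}$ if $1\le p<\infty$ and $\varepsilon^{-1}$ if $p=\infty$. We then consider facilities whose position depends only on the present demand. Such a facility exists, with speed independent of the number of points, for every $\varepsilon>0$ exactly when $p<\infty$. It is obtained from a single Weiszfeld step, and its speed has the optimal order when $1\le p\le2$. In $L^\infty$ and in spaces of continuous functions on an interval, no speed independent of the number of points improves on the factor 2 of the center of mass.

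**Key words:** Mobile facility location, Weber problem, Weiszfeld algorithm, Lipschitz selection

## 1 Introduction

Location models are often applied to data that change. In the Weber problem a facility is placed so as to minimize a weighted sum of distances to given demand points. When these points move, solving the problem again at each instant is of little use, because the resulting path may have unbounded speed. The center of mass is never faster than the demand, but its cost can approach twice the optimum.

Puerto and Rodríguez-Chía (1999) posed the problem of a moving service facility in $L^p$ spaces, with the cost aggregated over the whole time horizon. Their guiding question was which properties and algorithms of finite-dimensional location theory survive in function spaces. They extended Weiszfeld's algorithm, studied for $\ell_p$ norms by Brimberg and Love (1993), and ended by remarking that regular demand produces a regular service trajectory. We pursue both themes quantitatively. We require a cost within $1+\varepsilon$ of the optimum at every instant, and ask for a speed bound that depends neither on the dimension nor on the number of demand points.

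Facilities of bounded speed have been studied mainly in low dimension. Bespamyatnikh et al. (2000) considered the mobile center and median in the plane, and Bereg et al. (2006) quantified the trade-off between speed and accuracy for the center. For the Weber problem the closest work is that of Durocher (2006) and Durocher and Kirkpatrick (2009). Their projection median has speed and approximation factor at most $4/\pi$ in the Euclidean plane. Basu et al. (2012) extended it to $\mathbb R^N$, with bounds of order $\sqrt N$. The projection median is a *rule*: it depends only on the present demand. Feldkord and Meyer auf der Heide (2019) analyze a server that moves toward the median, under a different criterion that charges for movement.

The table gives the least speed needed in an infinite-dimensional $L^p$ space as $\varepsilon\to0$. The constants depend only on $p$, and we assume that the demand points never all coincide.

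| | with memory, or with foresight | rule |
|---|---|---|
| $1\le p\le2$ | $\Theta(\varepsilon^{-1/p})$ | $\Theta(\varepsilon^{-1/p})$ |
| $2<p<\infty$ | $\Theta(\varepsilon^{-1/2})$ | $\Omega(\varepsilon^{-1/2})$ and $O(\varepsilon^{-3p/4})$ |
| $p=\infty$ | $\Theta(\varepsilon^{-1})$ | infinite for every $\varepsilon<1$ |

The last column is the main contribution, and it answers the guiding question for this property. Near-optimal rules of bounded speed exist in every finite-dimensional normed space. They still exist in $L^p$ for $p<\infty$, but not in $L^\infty$, in $C[0,1]$, or in a certain subspace of $L^1$.

The results have two readings. In $\mathbb R^N$ with the $\ell_p$ norm, they concern a vehicle serving moving customers, and the upper bounds are uniform in $N$. In the trajectory spaces of Puerto and Rodríguez-Chía, they say how little a near-optimal service plan has to change when the forecast demand trajectories are revised.

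Section 2 describes the model and states the main theorems. Section 3 gives an algorithm with memory for an arbitrary Banach space, and Section 4 studies the positions it can reach. Section 5 removes the memory or shows that this is impossible. Section 6 contains the examples that give the lower bounds, and Section 7 lists what remains open.

## 2 The model

Let $X$ be a real Banach space and let $\omega_1,\dots,\omega_n>0$ be weights with sum 1. For configurations $a,b\in X^n$ put $d(a,b)=\max_i\|a_i-b_i\|$, and define

$$F_a(x)=\sum_i\omega_i\|x-a_i\|,\qquad m(a)=\inf_xF_a(x),\qquad e_a(x)=F_a(x)-m(a),$$

$$K_\varepsilon(a)=\{x:F_a(x)\le(1+\varepsilon)m(a)\}.$$

We call $a$ *degenerate* if all its points coincide. A *motion* is a 1-Lipschitz map $a:[0,T]\to X^n$ with no degenerate value. A *rule* is a map $R:X^n\to X$. Its *speed* is its Lipschitz constant, and it has *factor* $1+\varepsilon$ if $R(a)\in K_\varepsilon(a)$ for all $a$.

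**Definition 2.1.** Each of the following numbers is the infimum of those $v$ for which the stated property holds for every $n$ and all weights.

- $V^{\rm off}_X(\varepsilon)$: every motion admits a $v$-Lipschitz path with $x(\tau)\in K_\varepsilon(a(\tau))$ for all $\tau$.
- $V^{\rm on}_X(\varepsilon)$: the same holds with $x(\tau)$ determined by the motion up to time $\tau$.
- $V^{\rm rule}_X(\varepsilon)$: there is a rule with factor $1+\varepsilon$ and speed at most $v$.

Clearly $V^{\rm off}_X\le V^{\rm on}_X\le V^{\rm rule}_X$.

We write $L^p$ for any infinite-dimensional real $L^p$ space over a $\sigma$-finite measure space. The trajectory space $L^p(I,\mathbb R^N)$ of Puerto and Rodríguez-Chía is one of them. All our upper bounds also hold in $\ell_p^N$, with the same constants. Put $s=\min\{p,2\}$ if $p<\infty$, and $s=1$ if $p=\infty$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $p$.

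**Theorem 2.1.** *For $1\le p\le\infty$ and all sufficiently small $\varepsilon>0$,*
$$c\,\varepsilon^{-1/s}\le V^{\rm off}_{L^p}(\varepsilon)\le V^{\rm on}_{L^p}(\varepsilon)\le C\varepsilon^{-1/s}.$$

**Theorem 2.2.** *Let $0<\varepsilon<1$.*

a) *If $1\le p\le2$, then $V^{\rm rule}_{L^p}(\varepsilon)\le C\varepsilon^{-1/p}$.*

b) *If $2<p<\infty$, then $V^{\rm rule}_{L^p}(\varepsilon)\le C\varepsilon^{-3p/4}$.*

c) *$V^{\rm rule}_{L^\infty}(\varepsilon)=\infty$.*

We first record some elementary facts.

**Lemma 2.1.**

i) *$|F_a(x)-F_b(y)|\le\|x-y\|+d(a,b)$. The function $m$ is 1-Lipschitz and convex.*

ii) *$\|x-y\|\le F_a(x)+F_a(y)$. In particular, $m(a)=0$ only if $a$ is degenerate.*

iii) *The center of mass $\bar a=\sum\omega_ia_i$ satisfies $\|x-\bar a\|\le F_a(x)$. It has speed 1 and factor 2.*

iv) *If the segment $[a,b]$ contains a degenerate configuration, $x\in K_\varepsilon(a)$ and $y\in K_\varepsilon(b)$, then $\|x-y\|\le(2+\varepsilon)d(a,b)$.*

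v) *If $Y\subset X$ is the range of a linear projection of norm one, then each of the three speeds for $Y$ is at most the corresponding speed for $X$.*

**Proof:** Parts i)–iii) follow from the triangle inequality and the joint convexity of $F_a(x)$ in $(a,x)$. For iv), let $a'=(z,\dots,z)$ lie on the segment. By ii), $\|x-z\|\le(2+\varepsilon)F_a(z)\le(2+\varepsilon)d(a,a')$. Add the same inequality for $y$. For v), note that if $a\in Y^n$, projecting a point onto $Y$ does not increase its cost. □

## 3 The pursuit algorithm

The speed needed in $X$ will be bounded through the modulus of smoothness
$$\rho_X(\delta)=\sup\left\{\tfrac12(\|u+h\|+\|u-h\|)-1:\ \|u\|\le1,\ \|h\|\le\delta\right\}.$$
Always $\rho_X(\delta)\le\delta$. In $L^p$ one has $\rho(\delta)\le\delta^p/p$ for $1\le p\le2$, and $\rho(\delta)\le(p-1)\delta^2/2$ for $2\le p<\infty$ (see Ball et al. (1994)). Thus $\rho_{L^p}(\delta)\le C\delta^s$ in all cases.

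The algorithm rests on the fact that the midpoint of a long segment of good locations remains good when the demand moves.

**Lemma 3.1.** *If $d(a,b)\le\delta\|h\|$, then*
$$e_b(x)\le e_a(x+h)+e_a(x-h)+\rho_X(\delta)\big(F_a(x+h)+F_a(x-h)\big).$$

**Proof:** Let $b'=2a-b$ and $S_i=\frac12(\|x+h-a_i\|+\|x-h-a_i\|)$. Then $S_i\ge\|x-a_i\|$ and $S_i\ge\|h\|$, so $\|a_i-b_i\|\le\delta S_i$. Hence
$$\|x-b_i\|+\|x-b'_i\|\le2S_i(1+\rho_X(\delta)).$$
Sum with the weights $\omega_i$. Finally, the convexity of $m$ gives $F_{b'}(x)\ge m(b')\ge2m(a)-m(b)$. □

Fix $\eta$ and $v$ with
$$0<\eta\le\tfrac12,\qquad v\ge9,\qquad\rho_X(3/v)\le\eta/48.\tag{1}$$
For each nondegenerate $a$ fix a point $y(a)\in K_{\eta/8}(a)$. The facility starts at any point of $K_\eta(a(0))$ and proceeds in phases. If a phase begins with configuration $a$ and position $x_0$, the facility acts as follows.

1. If $e_a(x_0)\le\eta m(a)/2$, it waits for a time $\eta m(a)/8$.
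2. Otherwise it travels with speed $v$ toward $y(a)$, and stops after three quarters of the way.

**Theorem 3.1.** *Under (1), along any motion in any Banach space, the algorithm has finitely many phases and keeps $x(\tau)\in K_{3\eta}(a(\tau))$.*

**Proof:** We show by induction that each phase begins in $K_\eta$. Write $m=m(a)$ and $y=y(a)$, and let $b$ be a configuration met during the phase.

In a waiting phase, $e_b(x_0)\le\frac34\eta m$ and $m(b)\ge\frac34m$. So $x_0\in K_\eta(b)$.

In a travelling phase, $D=\|y-x_0\|$ satisfies $\frac38\eta m\le D\le3m$ by Lemma 2.1. The phase lasts $3D/(4v)\le m/4$, so again $m(b)\ge\frac34m$. Suppose the facility is at $x=x_0+\theta(y-x_0)$, where $0<\theta\le\frac34$, and put $h=\theta(y-x_0)/3$. Then $d(a,b)\le3\|h\|/v$, and both $x+h$ and $x-h$ lie in $[x_0,y]$. By convexity,
$$e_a(x+h)+e_a(x-h)\le(2-\tfrac74\theta)\eta m,\qquad F_a(x+h)+F_a(x-h)\le3m.$$
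Lemma 3.1 gives
$$e_b(x)\le\left(2-\tfrac74\theta+\tfrac1{16}\right)\eta m.$$
This is at most $3\eta m(b)$ throughout the phase. At $\theta=\frac34$ it equals $\frac34\eta m\le\eta m(b)$.

Each phase lasts at least $\min\{\eta m/8,\,9\eta m/(32v)\}$, and $m$ is bounded away from zero along a motion. So there are finitely many phases. □

In $L^p$, condition (1) holds with $v=C\eta^{-1/s}$. This proves the upper bound in Theorem 2.1.

## 4 Properties of the pursuit algorithm

We keep (1), and collect all positions at which the algorithm could be found when the demand is $a$.

**Proposition 4.1.** *There are closed convex sets $P(a)$ with $K_\eta(a)\subset P(a)\subset K_{3\eta}(a)$ such that the Hausdorff distance between $P(a)$ and $P(b)$ is at most $v\,d(a,b)$.*

**Proof:** For degenerate $a$ put $P(a)=\{a_1\}$. Otherwise let $P(a)$ be the closed convex hull of the final positions of the algorithm, taken over all motions ending at $a$ and all admissible starting points. The inclusions follow from motions of length zero and from Theorem 3.1.

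If $[a,b]$ contains a degenerate configuration, use Lemma 2.1 iv). If not, any motion ending at $a$ can be prolonged along $[a,b]$ for a time $d(a,b)$, during which the facility travels at most $v\,d(a,b)$. The same holds with $a$ and $b$ exchanged. Taking closed convex hulls does not increase the Hausdorff distance. □

In finite dimension this already removes the memory.

**Corollary 4.1.** *If $\dim X=N<\infty$ and (1) holds, then $V^{\rm rule}_X(3\eta)\le C_Nv$, where $C_N$ depends only on $N$.*

**Proof:** The Steiner point of a compact convex set in Euclidean $N$-space belongs to the set and is a Lipschitz function of it in the Hausdorff metric (see Przesławski and Yost (1989)). Apply it to $P(a)$, using a Euclidean norm that is $\sqrt N$-equivalent to the given one. □

The constant in this argument grows with the dimension. In $L^p$ we therefore select real numbers from $P(a)$ instead of a point.

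Let $X=L^p$ with $1<p<\infty$, and put $q=\max\{p,2\}$. We use the uniform convexity inequality
$$\Big\|\frac{u+u'}2\Big\|^q+\min\{1,p-1\}\Big\|\frac{u-u'}2\Big\|^q\le\frac{\|u\|^q+\|u'\|^q}2,\tag{2}$$
which is Clarkson's for $p\ge2$ and can be found in Ball et al. (1994) for $p\le2$.

For nondegenerate $a$ define the *radii*
$$r_i(a)=\frac12\Big(\inf_{x\in P(a)}\|x-a_i\|+\sup_{x\in P(a)}\|x-a_i\|\Big).$$
Each $r_i$ is $(v+1)$-Lipschitz. Let $\ell=\operatorname{diam}P(a)$, so that $0<\ell\le5m(a)$. Then
$$r_i\ge\ell/4,\qquad\|x-a_i\|\le2r_i\ \text{ for }x\in P(a),\qquad\sum_i\omega_ir_i\le8m(a).\tag{3}$$

By Young's inequality, $F_a$ is bounded above by
$$G_a(x)=\sum_i\omega_i\Big(\frac{\|x-a_i\|^p}{p\,r_i^{p-1}}+\frac{p-1}p\,r_i\Big).$$
Minimizing $G_a$ is a step of Weiszfeld type, with the radii in place of the distances to a previous iterate. Unlike $F_a$, the function $G_a$ can be minimized pointwise.

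The radii were chosen separately for each $i$. The next result shows that they are nevertheless almost the distances to a single good point.

**Proposition 4.2.** $\min G_a\le(1+C\eta^{2/q})\,m(a)$.

**Proof:** Write $P=P(a)$ and $m=m(a)$. Define $\delta>0$ by $\delta^q\sum_i\omega_ir_i^{1-q}=\eta m$. Choose $x^+,x^-\in P$ with $\|x^+-x^-\|\ge\max\{\ell/2,\ell-\delta\}$, and write $x^\pm=\bar x\pm k$.

*Step 1: $P$ lies within $C\delta$ of the segment $[x^-,x^+]$.*

Let $x\in P$ be at distance $D\le\ell$ from the line $\bar x+\mathbb Rk$. Put $g=(x^++x^-+x)/3$ and
$$J_i=\|x^+-a_i\|+\|x^--a_i\|+\|x-a_i\|-3\|g-a_i\|.$$
Since $P\subset K_{3\eta}(a)$, we have $\sum\omega_iJ_i\le9\eta m$.

Fix $i$. Let $u=g-a_i$, and let $\phi$ be a functional of norm one with $\phi(u)=\|u\|$. Choose $h=\alpha k+\beta(x-\bar x)$ with $|\alpha|+|\beta|=\frac13$ and $\phi(h)=0$. The point $g+h$ has barycentric coordinates $\frac13+\beta$ and $\frac13\pm\frac\alpha2-\frac\beta2$, so it lies in the triangle with vertices $x,x^+,x^-$. Moreover,
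$$\|h\|\ge\max\{|\beta|D,\ (|\alpha|/4-|\beta|)\ell\}\ge D/30.$$

The convex function $y\mapsto\|y-a_i\|-\phi(y-a_i)$ is nonnegative, and its values at the three vertices add up to $J_i$. Evaluating it at $g+h$ gives $\|u+h\|-\|u\|\le J_i$.

Now apply (2) to $u$ and $u+h$, noting that $\|u+h/2\|\ge\phi(u+h/2)=\|u\|$. Together with (3), this gives
$$c\|h\|^q\le\|u+h\|^q-\|u\|^q\le q(2r_i)^{q-1}J_i.$$
Thus $D^qr_i^{1-q}\le CJ_i$ for every $i$. Summing with the weights yields $D\le C\delta$.

Let $\bar x+\mu k$ be a point of the line nearest to $x$. If $\mu>1$, then
$$\ell\ge\|x-x^-\|\ge(1+\mu)\|k\|-D,$$
so $(\mu-1)\|k\|\le\delta+D$. The case $\mu<-1$ is symmetric. This completes Step 1.

*Step 2: the radii are close to the distances from $\bar x$.*

The function $\varphi(\mu)=\|\bar x+\mu k-a_i\|$ is convex on $[-1,1]$. Its maximum is attained at an endpoint, and $\varphi(\mu)+\varphi(-\mu)\ge2\varphi(0)$. Hence the average of its maximum and its minimum lies between $\varphi(0)$ and $\varphi(0)+E_i$, where
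$$E_i=\tfrac12(\varphi(1)+\varphi(-1))-\varphi(0).$$
We have $E_i\le2r_i$ and $\sum\omega_iE_i\le3\eta m$. By Step 1, the number $\zeta_i=\big|\|\bar x-a_i\|/r_i-1\big|$ is at most $(C\delta+E_i)/r_i$. Therefore
$$\sum_i\omega_ir_i\zeta_i^q\le C\Big(\delta^q\sum_i\omega_ir_i^{1-q}+\sum_i\omega_iE_i\Big)\le C\eta m.$$
Hölder's inequality and (3) give $\sum\omega_ir_i\zeta_i^2\le C\eta^{2/q}m$.

Finally, $w^p/p+(p-1)/p-w\le C(w-1)^2$ for $0\le w\le2$. So $G_a(\bar x)\le F_a(\bar x)+C\eta^{2/q}m$, and $\bar x\in K_{3\eta}(a)$. □

## 5 Location without memory

In this section we prove Theorem 2.2. We write $t$ for the variable of the functions in $L^p$, and $a(t)=(a_1(t),\dots,a_n(t))$.

### 5.1 CASE $p=1$

Here the problem separates, and a classical trimmed mean is enough.

**Theorem 5.1.** $V^{\rm rule}_{L^1}(\varepsilon)\le(2+\varepsilon)/\varepsilon$.

**Proof:** For $\xi\in\mathbb R^n$ let $Q_u(\xi)$ be the lower $u$-quantile of the measure $\sum\omega_i\delta_{\xi_i}$. It minimizes
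$$\sum_i\omega_i\big(u(\xi_i-y)_++(1-u)(y-\xi_i)_+\big).$$
So for $u\in U=[\frac1{2+\varepsilon},\frac{1+\varepsilon}{2+\varepsilon}]$ it minimizes $\sum\omega_i|y-\xi_i|$ up to the factor $1+\varepsilon$. Let $R(a)(t)$ be the average of $Q_u(a(t))$ over $u\in U$. By convexity, $R$ has factor $1+\varepsilon$.

The optimality of the monotone coupling on the line gives
$$\int_0^1|Q_u(\xi)-Q_u(\xi')|\,du\le\sum_i\omega_i|\xi_i-\xi_i'|.$$
Integrating in $t$ shows that the speed is at most $1/|U|$. □

The freedom to choose the facility pointwise matters: the result fails for subspaces. The proof uses an averaging argument of the kind introduced by Lindenstrauss (1964).

**Proposition 5.1.** *Some closed subspace $X$ of $L^1[0,1]$ has $V^{\rm rule}_X(\varepsilon)=\infty$ for every $\varepsilon<1$.*

**Proof:** Let $H$ be Euclidean $N$-space, with norm $|\cdot|$. Let $Q:\ell_1\to H$ be an operator of norm one under which every unit vector has a preimage of norm at most 2. Give
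$$Y_{N,n}=\Big\{(z,\xi_1,\dots,\xi_n)\in\ell_1\times H^n:\ Qz=\sum_j\xi_j\Big\}$$
the norm $\|z\|_1/n+\sum_j|\xi_j|$. Since $H$ embeds isometrically in $L^1[0,1]$, so does the $\ell_1$-sum $X$ of all these spaces. By Lemma 2.1 v), it suffices to bound from below the speed $v$ of a rule with factor $1+\varepsilon$ in $Y_{N,n}$.

For a unit vector $w\in H$, take $n$ equally weighted points, the $i$-th having $z=0$ and $\xi_j=(\delta_{ij}-1/n)w$. This configuration is a 2-Lipschitz function of $w$. A facility with all $\xi_j=-w/n$ shows that $m\le1+2/n$. The cost of an arbitrary facility is at least
$$1+(1-2/n)\sum_j|\xi_j+w/n|\ge1+(1-2/n)|Qz+w|.$$

Fix $n$ large in terms of $\varepsilon$. Then the first component $z(w)$ of the rule satisfies $|Qz(w)+w|\le(1+\varepsilon)/2$, and hence $-\langle Qz(w),w\rangle\ge(1-\varepsilon)/2$. Also, $z$ is $2nv$-Lipschitz into $\ell_1$.

Let $w$ and $u$ be independent and uniform on the sphere. Reflecting $w$ in $u^\perp$ shows that
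$$\|\mathbb E_w\,z(w)\langle w,u\rangle\|_1\le2nv\,\mathbb E_w\langle w,u\rangle^2=2nv/N.$$
Consequently,
$$\frac{1-\varepsilon}2\le\sum_j|\mathbb E_w\,z_j(w)w|\le C\sqrt N\,\mathbb E_u\|\mathbb E_w\,z(w)\langle w,u\rangle\|_1\le\frac{2Cnv}{\sqrt N}.$$
Now let $N\to\infty$. □

### 5.2 CASE $p\in(1,\infty)$

The rule will minimize $G_a$ pointwise up to a factor $1+\theta$, where $0<\theta\le\frac12$. We use this tolerance to move away from the exact minimizer, which is too sensitive to the data.

For $\lambda\in(0,\infty)^n$ and $\xi\in\mathbb R^n$ let $f(y)=\sum_i\lambda_i|y-\xi_i|^p$. Let $y_0$ be its minimizer, and let $y_1\ge y_0$ solve
$$f(y_1)=(1+\theta)f(y_0).\tag{4}$$
Put $h=y_1-y_0$ and $z_i=|y_0-\xi_i|+h$. For a nonnegative vector $u$ define
$$[u]=\Big(\frac{\sum\lambda_iu_i^p}{\sum\lambda_i}\Big)^{1/p},\qquad\pi(u)=\frac{\sum\lambda_iz_i^{p-2}u_i}{\sum\lambda_iz_i^{p-2}},$$
the second only when $\xi$ is not a constant vector.

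With $\sigma=[\,|y_0-\xi|\,]$, the triangle inequality gives $h\le3\sigma$ and $[z]\le4\sigma$. In particular, $y_0$ and $y_1$ are continuous in $(\lambda,\xi)$ and bounded by $C\max|\xi_i|$.

**Lemma 5.1.** *Suppose $\xi$ is not constant. Then*
$$\pi(u)\le C\theta^{-1/s}[u].\tag{5}$$
*Moreover, $y_1$ is continuously differentiable near $(\lambda,\xi)$. Its derivative in a direction $(\dot\lambda,\dot\xi)$ with $|\dot\lambda_i|\le\gamma_i\lambda_i$ satisfies*
$$|\dot y_1|\le C\Big(\theta^{-1/s}[\,|\dot\xi|\,]+\pi(\gamma z)+h\max_i\gamma_i\Big),\tag{6}$$
*where $\gamma z=(\gamma_iz_i)_i$.*

**Proof:** We may assume that $\sum\lambda_i=1$ at the point considered, so that $f(y_0)=\sigma^p$. Put $Z=\sum\lambda_iz_i^{p-2}$ and $\psi(w)=p|w|^{p-2}w$. We use the elementary inequalities
$$ch(|w|+h)^{p-2}\le\psi(w+h)-\psi(w)\le Ch(|w|+h)^{p-2}.$$
Since $f'(y_0)=0$, they give $chZ\le f'(y_1)\le ChZ$. By convexity and (4), $hf'(y_1)\ge\theta\sigma^p$. Therefore $Z\ge c\theta\sigma^p/h^2$.

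If $p\le2$, then
$$z_i^{p-2}/Z\le h^{p-2}/Z\le C/\theta,$$
so $\pi(u)^p\le\pi(u^p)\le C[u]^p/\theta$. If $p\ge2$, Hölder's inequality gives
$$\pi(u)^2\le\pi(u^2)\le[z]^{p-2}[u]^2/Z\le C[u]^2/\theta.$$
This proves (5).

The minimum value $f(y_0)$ is a $C^1$ function of $(\lambda,\xi)$ by the envelope theorem, and $f'(y_1)>0$. So the implicit function theorem applies to (4) and gives
$$f'(y_1)\,\dot y_1=-\big(\dot f(y_1)-\dot f(y_0)\big)+\theta\dot f(y_0),$$
where
$$\dot f(y)=\sum_i\dot\lambda_i|y-\xi_i|^p-\sum_i\lambda_i\psi(y-\xi_i)\dot\xi_i.$$
For the first term,
$$|\dot f(y_1)-\dot f(y_0)|\le Ch\sum_i\lambda_iz_i^{p-2}(\gamma_iz_i+|\dot\xi_i|)\le Cf'(y_1)\big(\pi(\gamma z)+\pi(|\dot\xi|)\big).$$
For the second, by Hölder's inequality,
$$\frac{\theta|\dot f(y_0)|}{f'(y_1)}\le\frac{h|\dot f(y_0)|}{\sigma^p}\le h\max_i\gamma_i+3p\,[\,|\dot\xi|\,].$$
Together with (5), these give (6). □

Now take $\eta=\theta^{q/2}$, take $v=C\eta^{-1/s}$ satisfying (1), and let $r_i$ be the radii of Section 4. Define
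$$R(a)(t)=y_1(\lambda(a),a(t)),\qquad\lambda_i(a)=\omega_i\,r_i(a)^{1-p},$$
with $R(a)=a_1$ for degenerate $a$.

**Theorem 5.2.** *The rule $R$ has factor $1+C\theta$. Its speed is at most $C\theta^{-1/p}$ if $1<p\le2$, and at most $C\theta^{1/2-3p/4}$ if $2<p<\infty$.*

**Proof:** The function $x^0(t)=y_0(\lambda(a),a(t))$ minimizes $G_a$, and (4) gives $G_a(R(a))\le(1+\theta)G_a(x^0)$. By Proposition 4.2, both $x^0$ and $R(a)$ belong to $K_{C_1\theta}(a)$ for a constant $C_1\ge1$. This proves the first claim.

Let $x^*$ minimize $F_a$. The homothety with center $x^*$ and ratio $\eta/(C_1\theta)$ maps $K_{C_1\theta}(a)$ into $K_\eta(a)\subset P(a)$. So $x^0$ and $R(a)$ are within $C_1\ell\theta/\eta$ of $x^*$. Regard $h$ and $z_i$ as functions of $t$. Then (3) gives, for every $i$,
$$\|h\|\le\|z_i\|\le C(\theta/\eta)\,r_i.\tag{7}$$

Take two configurations $a,b$ and put $d=d(a,b)$. By Lemma 2.1 iv), we may assume that the segment between them contains no degenerate configuration. Parametrize it by $\tau\in[0,1]$. The radii are then Lipschitz in $\tau$ and bounded away from zero. For almost every $\tau$ we may take $\gamma_i=Cvd/r_i$ in Lemma 5.1.

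For fixed $t$, the vector $\xi$ is an affine function of $\tau$. So it is a constant vector either for all $\tau$ or for at most one. In the first case $y_1=\xi_1$, and (6) holds with the term $\pi(\gamma z)$ read as zero. In the second case $y_1$ is continuous in $\tau$, and locally Lipschitz away from at most one point. In both cases $|R(a)(t)-R(b)(t)|\le\int_0^1|\dot y_1|\,d\tau$.

By Minkowski's inequality, it remains to bound the $L^p$ norm in $t$ of the right side of (6), for fixed $\tau$. Since $\lambda$ does not depend on $t$, the norm of $[\,|\dot\xi|\,]$ is at most $d$. By (7), the norm of $h\max\gamma_i$ is at most $Cvd\,\theta/\eta$. For the middle term put $\hat z_i=z_i/r_i$, so that $\pi(\gamma z)=Cvd\,\pi(\hat z)$.

Suppose $p\le2$, so that $\eta=\theta$, and put $\mu_i=\omega_i/r_i$. The function $w\mapsto w^{p-2}$ is nonincreasing. Chebyshev's inequality for oppositely ordered sequences therefore gives
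$$\pi(\hat z)=\frac{\sum\mu_i\hat z_i^{p-2}\hat z_i}{\sum\mu_i\hat z_i^{p-2}}\le\frac{\sum\mu_i\hat z_i}{\sum\mu_i}.$$
By (7), the right side has norm at most $C$. The speed is at most $C(\theta^{-1/p}+v)\le C\theta^{-1/p}$.

If $p>2$, then (5) and (7) give $\|\pi(\hat z)\|\le C\theta^{-1/2}\theta/\eta$. The speed is at most $Cv\theta^{1/2}/\eta\le C\theta^{1/2-3p/4}$. □

Theorems 5.1 and 5.2 prove parts a) and b) of Theorem 2.2.

### 5.3 CASE $p=\infty$

The obstruction applies to every Banach space that contains the spaces $\ell_\infty^N$ with distortion arbitrarily close to 1. Examples are $L^\infty$, $C[0,1]$ and $c_0$. By the theorem of Maurey and Pisier (1976), these are exactly the spaces without finite cotype.

We construct two nearby configurations whose symmetries force incompatible decisions. The use of symmetry on layered examples is inspired by the lower bound of Kuhn et al. (2016) for distributed vertex cover. The interlacing of odd and even levels is inspired by Kalton (2007). No result of those papers is used.

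**Theorem 5.3.** *Let $X$ be such a space, and let $k,M\ge2$ be integers. If a rule for $n=2M^{k+1}$ equally weighted points has speed $v$ and factor $1+\varepsilon$, then*
$$1+\varepsilon\ge2-\frac{6(k+1)}M-\frac{2(v+2)}k.\tag{8}$$
*Consequently, for each $\varepsilon<1$ there are arbitrarily large $n$ for which every such rule has*
$$v\ge\Big(\frac{1-\varepsilon}4-o(1)\Big)\frac{\ln n}{\ln\ln n}.$$

**Proof:** Put $\gamma=(k+1)/M$. We may assume $\gamma\le\frac13$ and $v+2\le k$, since otherwise (8) is trivial. We argue with an isometric copy of $\ell_\infty^n$. A copy with distortion $\Lambda$ only multiplies the bounds in (A) and (C) below by $\Lambda$, and we may let $\Lambda\to1$.

*Step 1: reduction to matrices.*

Let $E$ be a symmetric $n\times n$ matrix with entries in $[0,1]$ and zero diagonal. The numbers $D_{il}=1+E_{il}$ for $i\ne l$, and $D_{ii}=0$, form a metric. Let $a(E)$ be the configuration in $\ell_\infty^n$ formed by the rows of $D$. Then $\|a_i(E)-a_l(E)\|=D_{il}$.

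Call $S\subset\{1,\dots,n\}$ a *cover* of $E$ if it meets every pair $\{i,l\}$ with $E_{il}>0$. Let $x$ have coordinates $\frac32$ on $S$ and $\frac12$ elsewhere. Then $\|x-a_i(E)\|\le x_i$ for each $i$, so $m(a(E))\le\frac12+|S|/n$.

Consider the distances $\|R(a(E))-a_i(E)\|$, and average them over relabelings. That is, let $\varrho_i(E)$ be the average, over all permutations of the indices, of the distance assigned to the image of $i$ for the permuted matrix. These nonnegative numbers have four properties.

- (A) $|\varrho_i(E)-\varrho_i(E')|\le(v+1)\|E-E'\|_{\max}$.
- (B) $\varrho_i(E)+\varrho_l(E)\ge1+E_{il}$ for $i\ne l$.
- (C) $\frac1n\sum_i\varrho_i(E)\le(1+\varepsilon)(\frac12+|S|/n)$ for every cover $S$.
- (D) $\varrho_i(E)=\varrho_l(E)$ if a permutation preserving $E$ sends $i$ to $l$.

*Step 2: two interlaced families of trees.*

We define rooted trees $T_j$ and forests $W_j$. Their leaves are black or white, and their internal nodes carry levels.

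- $T_0=W_0$ is one white leaf.
- $W_1$ consists of $M-1$ isolated black leaves. The tree $T_1$ joins $W_0$ and $W_1$ under a root of level 1.
- For $j\ge2$, the forest $W_j$ consists of $M^2-M$ new copies of $T_{j-2}$. The tree $T_j$ joins $T_{j-2}$ and all the trees of $W_{j-1}$ and $W_j$ under a root of level $j$.

By induction, the leaves of $T_j$ are those of $W_0,\dots,W_j$, and there are $M^j$ of them.

The *level* of a pair of leaves is the level of their lowest common ancestor. For a pair within one tree of some $W_u$, it is the same in every $T_j$ with $j\ge u$. For any other pair, let $u$ be the larger index of the forests containing the two leaves. The level of the pair in $T_j$ is then whichever of $u$ and $u+1$ has the parity of $j$. Hence:

$$\text{the levels of a pair of leaves of }T_j\text{ in }T_j\text{ and in }T_{j+1}\text{ differ by at most }1.\tag{9}$$

Put $O_0=W_0$ and $O_1=W_1$. For $j\ge2$, let $O_j$ be the union of the copies of $O_{j-2}$ in the $M^2-M+1$ copies of $T_{j-2}$ attached to the root of $T_j$. By induction, $O_j$ has the following properties.

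- It is monochromatic.
- It lies in one orbit of the automorphisms of $T_j$ that preserve colors and levels.
- It contains $W_0$ if $j$ is even, and $W_1$ if $j$ is odd.
- $|O_j|\ge(1-1/M)^jM^j\ge(1-j/M)M^j$.

*Step 3: the two configurations.*

Let $\mathcal F$ consist of $T_{k+1}$ and $M$ additional copies of $T_k$. It has $n$ leaves. Let $\mathcal F'$ be the forest on the same leaves in which $T_{k+1}$ is replaced by $T_k$ together with the trees of $W_{k+1}$.

If two leaves $i,l$ have different colors and lie in the same tree of $\mathcal F$, with level $j$, put $E_{il}=(1-j/k)_+$. Put $E_{il}=0$ otherwise. Define $E'$ from $\mathcal F'$ in the same way.

Pairs in a common tree of $\mathcal F$ that are separated in $\mathcal F'$ have level $k+1$, so both their entries vanish. With (9), this gives $\|E-E'\|_{\max}\le1/k$.

Let $A=O_{k+1}$, and let $A'$ be the union of the copies of $O_k$ in the $M$ additional trees. Each set has at least $(1-\gamma)n/2$ elements. Each is monochromatic, and no tree of $\mathcal F$ meets both. So the complement of $A\cup A'$ is a cover of $E$, of size at most $\gamma n$.

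One of the original sets $O_{k+1}$ and $O_k$ contains $W_0$, and the other contains $W_1$. So there are $i\in O_{k+1}$ and $l\in O_k$ with $E_{il}\ge1-2/k$.

By (D), $\varrho(E)$ equals $\varrho_i(E)$ on $A$. In $\mathcal F'$ the leaf $l$ lies in a whole tree $T_k$, which can be exchanged with any of the additional copies. So $\varrho(E')$ equals $\varrho_l(E')$ on $A'$. Using (A) twice, we get $\varrho(E)\ge\varrho_l(E)-2(v+1)/k$ on $A'$. Now (C) and (B) yield
$$(1+\varepsilon)\Big(\frac12+\gamma\Big)\ge\frac{1-\gamma}2\Big(\varrho_i(E)+\varrho_l(E)-\frac{2(v+1)}k\Big)\ge(1-\gamma)\Big(1-\frac{v+2}k\Big).$$
Since $(1-\gamma)/(1+2\gamma)\ge1-3\gamma$, this proves (8).

Finally, take $M=\lceil12(k+1)/(1-\varepsilon)\rceil$. Then (8) gives $v+2\ge(1-\varepsilon)k/4$, and $k\sim\ln n/\ln\ln n$ as $k\to\infty$. □

This proves Theorem 2.2 c). The classical exponential penalty shows that the growth in $n$ is optimal up to the factor $\ln\ln n$.

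**Proposition 5.2.** *In $L^\infty$ and in $C[0,1]$, for $n\ge2$, any weights and $0<\varepsilon\le1$, there is a rule with factor $1+6\varepsilon$ and speed at most $C\varepsilon^{-2}\ln n$.*

**Proof:** Degenerate configurations are handled by Lemma 2.1 iv). For the others put $b_i=\|a_i-\bar a\|$, $S=F_a(\bar a)\le2m(a)$, $\beta=\varepsilon^{-1}\ln n$ and
$$g_{ij}=\max\{-2,\ (\|a_i-a_j\|-b_i-b_j)/S\}\in[-2,0].$$
Let $u\in\mathbb R^n$ minimize the strictly convex function
$$H(u)=\sum_i\omega_i(u_i+\varepsilon u_i^2)+\frac1{n\beta}\sum_{i,j}\min\{\omega_i,\omega_j\}\exp\big(\beta(g_{ij}-u_i-u_j)\big).$$
The optimality conditions are
$$1+2\varepsilon u_i=\frac2n\sum_j\min\{1,\omega_j/\omega_i\}\exp\big(\beta(g_{ij}-u_i-u_j)\big).\tag{10}$$

They imply $u_i>-1/(2\varepsilon)$ for all $i$. They also imply $u_i<1/(2\varepsilon)$, since otherwise the right side of (10) would be less than 2 and the left side at least 2. Applying (10) to the lighter of two indices now gives $u_i+u_j\ge g_{ij}-\varepsilon$.

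Thus the numbers $\varrho_i=b_i+S(u_i+\varepsilon/2)$ satisfy $\varrho_i+\varrho_j\ge\|a_i-a_j\|$. The function $R(a)(t)=\max_i(a_i(t)-\varrho_i)$ therefore satisfies $\|R(a)-a_i\|\le\varrho_i$ for every $i$.

Let $F_a(x)\le S$ and put $u_i^*=(\|x-a_i\|-b_i)/S$. Then $|u_i^*|\le1$ by Lemma 2.1 iii), and $u_i^*+u_j^*\ge g_{ij}$. Hence
$$\sum\omega_iu_i\le H(u^*)\le\sum\omega_iu_i^*+\varepsilon+1/\beta.$$
It follows that $F_a(R(a))\le F_a(x)+3\varepsilon S$, which gives the factor.

Let primes refer to a second configuration $a'$, and put $\delta=\|g-g'\|_{\max}$ and $\Delta=\max_i|u_i-u_i'|$. By symmetry, assume $\Delta=u_i-u_i'$ for some $i$. Then $u_i+u_j\ge u_i'+u_j'$ for all $j$, so (10) gives
$$1+2\varepsilon u_i\le e^{\beta\delta}(1+2\varepsilon u_i').$$
Hence $2\varepsilon\Delta\le2(1-e^{-\beta\delta})$, and so $\Delta\le\beta\delta/\varepsilon$. The functions $b_i$ and $S$ are 2-Lipschitz, and $S\delta\le10\,d(a,a')$. So each $\varrho_i$, and therefore $R$, is $C\beta/\varepsilon$-Lipschitz. □

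## 6 Examples

Three examples give the lower bound in Theorem 2.1. By Lemma 2.1 v), it suffices to work in $\ell_p^N$. All weights are equal, and $\varepsilon$ is small.

**Example 6.1** ($1<p<\infty$). This is a variant of the four-point example of instability in Durocher and Kirkpatrick (2009). In $\ell_p^2$ use the standard basis if $p\le2$, and the basis $2^{-1/p}(1,\pm1)$ if $p>2$. In these coordinates the norm is invariant under sign changes, the basis vectors have norm one, and
$$\|(1,y)\|=1+\kappa|y|^s+o(|y|^s)\quad\text{for some }\kappa>0.$$
Let
$$a=\big((0,0),(0,0),(1,\delta),(1,-\delta)\big),\qquad b=\big((0,\delta),(0,-\delta),(1,0),(1,0)\big),$$
so that $d(a,b)=\delta$. By symmetry and convexity,
$$F_a(x,y)\ge F_a(x,0)=\tfrac12\big(|x|+\|(1-x,\delta)\|\big),$$
and the right side is nondecreasing for $x\ge0$. So for $x\ge\frac14$,
$$\frac{F_a(x,y)}{m(a)}\ge\frac{F_a(\frac14,0)}{F_a(0,0)}=1+\kappa\big((4/3)^{s-1}-1\big)\delta^s+o(\delta^s).$$
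With $\delta=C\varepsilon^{1/s}$ we get $K_\varepsilon(a)\subset\{x<\frac14\}$ and, symmetrically, $K_\varepsilon(b)\subset\{x>\frac34\}$. The straight motion from $a$ to $b$ requires speed at least $1/(2\delta)$.

**Example 6.2** ($p=1$). Let $k=\lfloor1/(4\varepsilon)\rfloor$ and $n=2k+1$. At time $\tau\in[-1,1]$, the point $a_i\in\ell_1^n$ has coordinate $i$ equal to $\tau$, the next $k$ coordinates (cyclically) equal to 1, and the others equal to $-1$. Then
$$F_a(x)\ge2k+\|x-\tau\mathbf 1\|_1/n,$$
with equality at $x=\tau\mathbf 1$. So $K_\varepsilon(a)$ lies within $2kn\varepsilon\le n/2$ of $\tau\mathbf 1$. The facility must travel a distance $n$ in time 2.

**Example 6.3** ($p=\infty$). Let $k=\lfloor1/(16\varepsilon)\rfloor$, and let $\mathbf e_0,\dots,\mathbf e_k$ be the basis of $\ell_\infty^{k+1}$. At time $\tau\in[0,1/(2k)]$ take the $2k$ points
$$\pm(\mathbf e_{j-1}+\mathbf e_j)+\tau\mathbf e_j,\qquad j=1,\dots,k.$$
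The distances from $x$ to the $j$-th pair add up to at least $2+|x_j-x_{j-1}-\tau|$. Hence
$$F_a(x)\ge1+|x_k-x_0-k\tau|/(2k),$$
while the point with $x_j=j\tau$ has cost 1. So $|x_k-x_0-k\tau|\le\frac18$ on $K_\varepsilon(a)$. The facility must travel a distance $\frac18$ in time $1/(2k)$.

This completes the proof of Theorem 2.1.

## 7 Conclusions

We have determined the order of the speed that a near-optimal Weber facility with memory needs in every infinite-dimensional $L^p$ space. Knowledge of the future never changes this order. For $1\le p\le2$ knowledge of the past does not change it either. For $p=\infty$ memory is indispensable: without it, no speed independent of the number of points improves on the center of mass. The positive results for rules use the feature on which the algorithm of Puerto and Rodríguez-Chía is built, namely that the problem separates pointwise once the distances are fixed.

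Two gaps remain. For $2<p<\infty$ we have not determined the optimal exponent of a dimension-free rule. In each fixed dimension $N\ge2$ it is $\frac12$, by Corollary 4.1 and Example 6.1. For $p=\infty$ our bounds on the growth in $n$ differ by a factor $\ln\ln n$. In addition, the radii of Section 4 are defined through all possible histories, and we make no claim that they can be computed efficiently.
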